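# Minimax estimation of symmetric distributions observed with admixture in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a mixture of two centrally symmetric distributions on $\mathbb R^d$: a primary component with unknown shape, center and weight, and an admixture centered at the origin. The dimension may exceed the sample size $n$. The components are sub-Gaussian, the weight is bounded away from zero, and the distance between the centers is of order one. Under Sobolev smoothness conditions of order $s$ we find the minimax MISE for the marginal densities of the primary component, averaged over the coordinates. Up to truncation at one, its order is $n^{-2s/(2s+1)}+d/n^2+1/d$ for a standard normal admixture, and $(1/n+d/n^2)^{2s/(2s+1)}+1/d$ for an admixture of unknown shape. So, as $d\to\infty$, this risk tends to zero exactly when $n\gg d^{1/2}$, and no identifiability condition is needed. The weight is harder in the minimax sense. For a standard normal admixture, order $d^{3/4}$ observations are necessary and sufficient to narrow it down to two candidates. Under a nondegeneracy condition on the fifth moment, order $d^{5/6}$ observations are necessary and sufficient to choose between them.

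*Key words:* finite mixture model, symmetric distribution, high dimension, kernel density estimate, minimax rate, moment equation

## 1. Introduction

A sample of supposed mutants often includes some wild-type organisms, and one wants the distribution of a phenotypic feature among the true mutants. If the phenotype is an expression profile, there may be more features than subjects. The mutation may shift each feature only slightly, and the features depend on each other in an unknown way.

We describe such data by i.i.d. vectors $X_1,\dots,X_n\in\mathbb R^d$ with the distribution

$$P=pF(\cdot-a)+(1-p)F_0. \tag{1}$$

Here $p$ is the mixing probability, $a$ is the center of the primary component, $F$ is its shape and $F_0$ is the admixture. Both $F$ and $F_0$ are invariant under $x\mapsto-x$. The parameters $p,a,F$ are unknown. We write $X^{(j)}$ for the $j$-th coordinate of $X$, and $f_j$, $f_{0j}$ for the $j$-th marginal densities of $F$, $F_0$.

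For $d=1$ and known $F_0$ the model is due to Bordes et al. (2006). Estimates of $p$ and $a$ were studied further by Bordes & Vandekerkhove (2010) and Ma & Yao (2015); see the survey of Xiang et al. (2019). Our starting point is Maiboroda & Sugakova (2009). Given $\sqrt n$-consistent estimates of $p$ and $a$, they subtract the admixture from a kernel estimate and symmetrize the result with adaptive weights. Their simulations obtain $p$ and $a$ from a moment equation with two nonzero roots, the correct root being taken as known. To our knowledge, all existing theory for this model concerns fixed dimension, where the Euclidean parameters are the easy first step.

We show that in high dimension the order of difficulty is reversed. Let the components be sub-Gaussian, let $p$ be bounded away from zero and let $|a|$ be of order one. For $F_0=N(0,I_d)$ and large $d$, the following sample sizes are necessary and sufficient in the minimax sense.

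| Task | Further condition | Order of $n$ |
|---|---|---|
| Estimate the densities $f_j$, on average over $j$ | smoothness | $d^{1/2}$ |
| Find two numbers, one of which is close to $p$ | none | $d^{3/4}$ |
| Estimate $p$ | the fifth moment rejects the false root | $d^{5/6}$ |

Estimating the vector $a$ requires $n\gg d$, as it does already for $p=1$.

The density estimates rest on the following identity. Put $\mu=\mathsf EX=pa$ and $T=\mu^\top X/|\mu|^2$. If $a_j=0$, then for every bounded even function $\phi$

$$\mathsf E\,T\phi(X^{(j)})=\int\phi(x)f_j(x)\,dx. \tag{2}$$

Such a feature has a symmetric distribution, which by itself determines neither $p$ nor $f_j$. But the weight $T$, computed from the other features, removes the admixture without using $p$ or $F_0$. The identity holds in general only for even $\phi$. Thus symmetrization, which Maiboroda & Sugakova (2009) use to reduce the variance, is here needed for consistency.

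Several ingredients have precedents. Signed weights that isolate one component are used for mixtures with known varying concentrations (Maiboroda & Sugakova, 2012), and by Pivk & Le Diberder (2005), who need an auxiliary variable independent of the feature within each component. Hall & Zhou (2003) identify marginal distributions by assuming independent coordinates within components. We assume no independence. Products of independent sample means are a standard way to estimate functionals when $n\ll d$; see Chen & Qin (2010) and Kong & Valiant (2018). The latter also prove sublinear lower bounds in regression. For parametric Gaussian mixtures in high dimension see Verzelen & Arias-Castro (2017) on detection and Doss et al. (2023) on estimation of the whole mixing distribution.

Our lower bounds hide moment-matched distributions along a random direction, as in Diakonikolas et al. (2017). Both hypotheses may be easy to distinguish from pure noise, so the usual comparison with a Gaussian sample gives nothing. We replace it by a martingale inequality for Fisher information.

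The density estimates and their minimax rates are given in section 2. The mixing probability is treated in section 3, and section 4 contains examples. All proofs are in the Appendix.

## 2. Minimax rates for the densities

Fix $L\ge2$ and an integer $s\ge1$. Let $Y\sim F$, $Z\sim F_0$ and $u=a/|a|$. We denote the norm and the inner product of $L_2(\mathbb R)$ by $\|\cdot\|$ and $(\cdot,\cdot)$, and put $\|f\|_{H^s}^2=\|f\|^2+\|f^{(s)}\|^2$.

**Assumption A.** *$1/L\le p\le1$ and $1/L\le|a|\le L$. For all $w\in\mathbb R^d$, both $\mathsf Ee^{w^\top Y}$ and $\mathsf Ee^{w^\top Z}$ are at most $e^{L|w|^2}$.*

The next assumption is needed only for density estimation.

**Assumption B.** *For every $j$, $\|f_j\|_{H^s}\le L$, $\|f_{0j}\|_{H^s}\le L$ and $\|f_j^u\|_{H^1}\le L$, where $f_j^u(y)=f_j(y)\,\mathsf E(u^\top Y\mid Y^{(j)}=y)$.*

For instance, these norms are bounded uniformly in $d$ and $j$ if $Y$ and $Z$ satisfy Assumption A and contain an independent $N(0,I_d)$ summand. The Fourier transforms of the three functions are then bounded by $C(1+|t|)e^{-t^2/2}$.

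Throughout, positive constants $c,C$ and those implied by $\asymp$ depend only on $L$, $s$ and the fixed integers $k,\ell$ appearing below. Put

$$\varepsilon_k=n^{-1/2}(1+d/n)^{k/2}.$$

Then $\varepsilon_k\to0$ if and only if $n/d^{k/(k+1)}\to\infty$.

Take four disjoint blocks $B_1,\dots,B_4$ of $n_0=\lfloor n/4\rfloor$ observations. Let $\hat\mu_1,\hat\mu_2$ be the means of the first two, and let $\hat M=\max(\hat\mu_1^\top\hat\mu_2,L^{-4})$. We use the kernel $K_h(x)=\sin(x/h)/(\pi x)$ and its symmetrization $\bar K_h(x,y)=\frac12(K_h(x-y)+K_h(x+y))$. Identity (2) suggests the weighted estimate

$$\tilde f_j(x)=\frac1{n_0}\sum_{i\in B_3}\frac{\hat\mu_1^\top X_i}{\hat M}\,\bar K_h(x,X_i^{(j)}). \tag{3}$$

It does not use $F_0$. However, the second moments of its weights can be of order $1+d/n$.

A known admixture lets us remove most of this noise. The function

$$\hat g_j(x)=\frac1{n_0}\sum_{i\in B_4}\bar K_h(x,X_i^{(j)})-(K_h*f_{0j})(x)$$

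estimates $p(f_j-f_{0j})$ without any weights. So $f_j$ is close to the line $\{f_{0j}+z\hat g_j:z\in\mathbb R\}$, and we project $\tilde f_j$ on this line:

$$\hat f_j=f_{0j}+(\tilde f_j-f_{0j},\phi_j)\,\phi_j,\qquad \phi_j=\hat g_j/\|\hat g_j\|. \tag{4}$$

If $\hat g_j=0$, we put $\phi_j=0$.

**Theorem 1.** *Let Assumptions A and B hold, $n\ge4$ and $d\le n^2$. Then for every $j$*

$$\mathsf E\|\tilde f_j-f_j\|^2\le C\Big[\Big(\frac1n+\frac d{n^2}\Big)^{\frac{2s}{2s+1}}+a_j^2\Big]\qquad\text{if } h=\varepsilon_1^{2/(2s+1)},$$

$$\mathsf E\|\hat f_j-f_j\|^2\le C\Big[n^{-\frac{2s}{2s+1}}+\frac d{n^2}+a_j^2\Big]\qquad\text{if } h=n^{-1/(2s+1)}.$$

Since $\sum_ja_j^2\le L^2$, the last term is small for all but a few features. Consider the averaged minimax MISE

$$\inf_{\check f_1,\dots,\check f_d}\ \sup\ \frac1d\sum_{j=1}^d\mathsf E\|\check f_j-f_j\|^2,$$

where the infimum is over all estimates. Denote it by $\mathcal R_{\rm un}$ if the supremum is over all $(p,a,F,F_0)$ satisfying Assumptions A and B. Denote it by $\mathcal R_{\rm kn}$ if in addition $F_0=N(0,I_d)$.

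**Theorem 2.** *If $L$ is large enough, depending only on $s$, then for all $n,d\ge1$*

$$\mathcal R_{\rm kn}\asymp\min\Big\{1,\ n^{-\frac{2s}{2s+1}}+\frac d{n^2}+\frac1d\Big\},\qquad
\mathcal R_{\rm un}\asymp\min\Big\{1,\ \Big(\frac1n+\frac d{n^2}\Big)^{\frac{2s}{2s+1}}+\frac1d\Big\}.$$

The term $1/d$ comes from non-identifiability, so a moderately large dimension helps. For $s=2$ and the normal admixture, the rate $n^{-4/5}$ of an uncontaminated sample is attained exactly when $n^{4/5}\lesssim d\lesssim n^{6/5}$. For an unknown admixture the range is $n^{4/5}\lesssim d\lesssim n$. Knowing the shape of the admixture does not change the rate unless $d\gg n$.

## 3. The mixing probability and the choice of the root

In this section $F_0$ is known. Put $\theta=1/p$, $T_0=\mu^\top Z/|\mu|^2$, $m_r=\mathsf ET^r$ and $\nu_r=\mathsf ET_0^r$. For odd $r$ define

$$Q_r(z)=\mathsf E(T-z)^r-(1-1/z)\,\mathsf E(T_0-z)^r.$$

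This is a polynomial, since $\mathsf E(T_0-z)^r$ is odd in $z$. Within the primary component $T$ is symmetric about $\theta$, so $Q_r(\theta)=0$. As $m_1=1$,

$$Q_3(z)=2z^2-3(m_2-\nu_2)z+m_3-3\nu_2=2(z-\theta)(z-\theta'). \tag{5}$$

This is the moment equation of Bordes et al. (2006), applied to the unobserved variable $T$. We call $\theta'$ the *false root*.

Fix an odd $k\ge3$, and take disjoint blocks $B_0,\dots,B_k$ of $n_0=\lfloor n/(k+1)\rfloor$ observations with means $\hat\mu_l$. For $1\le r\le k$ put

$$\hat M_r=\frac1{n_0}\sum_{i\in B_0}\prod_{l=1}^r\hat\mu_l^\top X_i,\qquad \hat N_r=\int\prod_{l=1}^r\hat\mu_l^\top x\ F_0(dx).$$

Dividing these by $\max(\hat M_1,L^{-4})^r$ gives estimates of $m_r$ and $\nu_r$ for $r\ge2$. Substituting them in $Q_r$ gives polynomials $\hat Q_r$. Let $z_+,z_-\in\mathbb C$ be the roots of $\hat Q_3$, and let $1/\hat p_\pm$ be the point of $[1,L]$ nearest to $z_\pm$. If $n\le k$, all estimates of $p$ are set to $1$.

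**Theorem 3.** *Let $0\le\kappa\le1$ and $\Delta=\min\{1,\varepsilon_3^{1/2},\varepsilon_3/\kappa\}$. Consider the models satisfying Assumption A and $|\theta-\theta'|\ge\kappa$.*

*(i) For each of them, $\mathsf E\min_\pm|\hat p_\pm-p|\le C\Delta$.*

*(ii) Let $F_0=N(0,I_d)$, let $L$ be large enough, and fix $\ell\ge1$. For any estimates $\check p_1,\dots,\check p_\ell$, one of these models has $\mathsf E\min_i|\check p_i-p|\ge c\Delta$.*

For $\kappa=0$ the roots are unrestricted. Thus two candidates suffice as soon as $n\gg d^{3/4}$, and no longer list of fixed length has a better rate.

To choose between the candidates we need an equation which the false root fails. Let $k\ge5$ and $D(z)=\max_{r=5,7,\dots,k}|Q_r(z)|$.

**Assumption C$_k$.** *$D(\theta')\ge1/L$.*

Define $\hat D$ from the $\hat Q_r$ in the same way. Let $\hat p=\hat p_+$ if $\hat D(z_+)\le\hat D(z_-)$, and $\hat p=\hat p_-$ otherwise.

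**Theorem 4.** *Let $k\ge5$ be odd. Consider the models satisfying Assumptions A and C$_k$.*

*(i) For each of them and all $x>0$,*
$$\mathsf P\{|\hat p-p|>x\varepsilon_3\}\le C(x^{-2}+\varepsilon_k^2).$$

*(ii) Let $F_0=N(0,I_d)$ and let $L$ be large enough, depending only on $k$. For any estimate $\check p$, one of these models has*
$$\mathsf P\{|\check p-p|\ge c\min(1,\varepsilon_3)\}\ge1/3.$$
*If $n\le cd^{k/(k+1)}$, one of them has $\mathsf P\{|\check p-p|\ge c\}\ge1/3$.*

Take $k=5$. For $d^{3/4}\ll n\ll d^{5/6}$ both roots of (5) can be estimated consistently, yet no procedure reliably selects the true one. When $n$ reaches a large multiple of $d^{5/6}$, the error drops from order $1$ to order $d^{-1/6}$ with probability close to one. The $\sqrt n$-consistency of the estimate of $p$, assumed by Maiboroda & Sugakova (2009), is attainable uniformly over this class if and only if $d=O(n)$.

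These thresholds describe the worst case. Suppose a given feature has $a_j\to0$ and $\|f_j-f_{0j}\|$ bounded away from zero. Then, under Assumptions A and B, Theorem 1 and (11) below show that $\|\hat g_j\|/\|\hat f_j-f_{0j}\|$ is consistent for $p$ already when $n\gg d^{1/2}$.

## 4. Examples

**Example 1.** For symmetric distributions $G,G'$ and the first coordinate vector $e_1$, let

$$P=\tfrac14G(\cdot-2e_1)+\tfrac14G+\tfrac12G'.$$

The primary component may be the first term, with $p=1/4$ and $a=2e_1$. It may also be the sum of the first two terms, with $p=1/2$ and $a=e_1$. So $p$, $a$ and $f_1$ are not identifiable. The densities $f_2,\dots,f_d$ are the same in both representations, as (2) requires. For $G=G'=N(0,I_d)$ the admixture is the same too, and we obtain a counterexample of the kind given by Bordes et al. (2006).

**Example 2.** Let $F_0=N(0,I_d)$, $F=N(0,\Sigma)$ and $\tau=u^\top\Sigma u-1$. Direct calculation gives

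$$|\mu|\theta'=\frac{|a|^2+3\tau}{2|a|},\qquad |\mu|^5Q_5(\theta')=\frac{p\tau(|a|^2-3\tau)(|a|^4+9\tau^2)}{2|a|^3}.$$

Hence Assumption C$_5$ holds for large $L$ unless $\tau=0$ or $\tau=|a|^2/3$.

The next two examples give the lower bounds of section 3. In both, $X=\eta v+Z$, where $v$ is a unit vector and $Z\sim N(0,I_d)$ is independent of a bounded variable $\eta$ with distribution $\pi$. Suppose $\pi=(1-p)\delta_0+p\pi'$ with $\pi'$ symmetric about $\alpha>0$. Then $X$ follows (1) with $a=\alpha v$ and $F_0=N(0,I_d)$. Its density with respect to $F_0$ is $q(v^\top x)$, where

$$q(y)=\int e^{ty-t^2/2}\pi(dt)\ge1-p. \tag{6}$$

In both examples Assumption A holds for large $L$, uniformly in $d$ and $v$.

**Example 3.** For $2\le\theta\le3$ let $p=1/\theta$ and $b=\sqrt{3\theta(4-\theta)}$, and let $\pi'$ be uniform on $[\theta-b,\theta+b]$. Then $\mathsf E\eta=1$ and $\mathsf E\eta^2=4$ for every $\theta$, so $\theta'=6-\theta$ by (5). The density (6) is

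$$q_\theta(y)=1+\frac1{2b\theta}\int_{\theta-b}^{\theta+b}(e^{ty-t^2/2}-1)\,dt.$$

It is a smooth function of $\theta$ with values in $L_2(N(0,1))$. At $\theta=3$ we have $b=3$ and $db/d\theta=-1$. So $b\theta$ and $\theta+b$ are stationary there, and the integrand vanishes at the lower limit $t=0$. Hence $\partial_\theta q_\theta=0$ at $\theta=3$, and

$$\|\partial_\theta q_\theta\|_{L_2(N(0,1))}\le C(3-\theta). \tag{7}$$

At $\theta=2$ one computes $Q_5(\theta')=-64$. So every Assumption C$_k$ holds for $\theta$ in a fixed neighborhood of $2$.

**Example 4.** Let $k\ge5$ be odd and $\beta=1/(2k+2)$. Put $S=2^{-k}\sum_{l=0}^{k-1}(-1)^l\binom{k-1}l\delta_l$, and let $S^+$ be its translate by $1$. These signed measures have total mass zero and are symmetric about $(k-1)/2$ and $(k+1)/2$. Define

$$\pi_0=(1-k\beta)\delta_0+\beta\Big[\sum_{l=1}^k\delta_l+S^+\Big],\qquad
\pi_1=\tfrac12\delta_0+\beta\Big[\sum_{l=0}^k\delta_l+\frac{S+S^+}2\Big].$$

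The brackets are positive measures, symmetric about $(k+1)/2$ and $k/2$. So we have two models, with $p_0=k\beta$ and $p_1=1/2$. The difference

$$\pi_1-\pi_0=\beta\,2^{-k-1}\sum_{l=0}^k(-1)^l\binom kl\delta_l$$

annihilates all polynomials of degree less than $k$, but not $t^k$. Therefore the models have the same $Q_3$, with the roots $1/p_0$ and $1/p_1$, and their polynomials $Q_k$ differ by a nonzero constant. The true root of each model is the false root of the other. It follows that both satisfy Assumption C$_k$ for large $L$.

## 5. Conclusion

For sub-Gaussian symmetric components at a distance of order one, we found the minimax rates for the averaged marginal densities, with a normal or an unknown admixture. For the normal admixture we also found the sample sizes needed for the mixing probability. In high dimension the densities should be estimated directly, since in the worst case the Euclidean parameters require more observations by a power of $d$. Solving the moment equation and selecting its root are separate statistical problems with different thresholds. Our results give orders and not exact constants. They do not cover heavy tails, $p\to0$ or $|a|\to\infty$.

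## Appendix

Assumption A implies, for fixed $r$, every $w\in\mathbb R^d$ and every square integrable random variable $V$,

$$\mathsf E(w^\top X)^{2r}\le C|w|^{2r},\qquad \mathsf E|X|^{2r}\le Cd^r,\qquad |\mathsf E\,XV|^2\le C\,\mathsf EV^2. \tag{8}$$

The second and third bounds follow from the first by the Minkowski and Cauchy–Schwarz inequalities. The same bounds hold for $Z$. In particular, the covariance matrix of a block mean is at most $(C/n)I_d$.

Integrating the bound on $\mathsf Ee^{w^\top Y}$ over $w\sim N(0,2tI_d)$ gives $\mathsf Ee^{t|Y|^2}\le(1-4tL)^{-d/2}$ for $0<t<1/(4L)$, and likewise for $Z$. Hence $\mathsf Ee^{c(|X|^2-C_0d)}\le1$ for suitable constants $c,C_0$. This gives $\mathsf E(|X|^2-C_0d)_+\le C$.

**Proof of theorem 1.** In the primary component $T=1/p+u^\top Y/(p|a|)$. For bounded even $\phi$, the variable $T_0\phi(Z^{(j)})$ is odd in $Z$ and has mean zero. Therefore

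$$\mathsf E\,T\phi(X^{(j)})=\int\phi f_j^*,$$

where $f_j^*$ is the even part of $(f_j+f_j^u/|a|)(\cdot-a_j)$. Symmetry of $F$ makes $f_j$ even and $f_j^u$ odd. So $f_j$ is the even part of the unshifted function. This proves (2), and also

$$\|f_j^*-f_j\|\le|a_j|\,\|(f_j+f_j^u/|a|)'\|\le C|a_j|. \tag{9}$$

Put $U(\phi)=n_0^{-1}\sum_{i\in B_3}\hat\mu_1^\top X_i\,\phi(X_i^{(j)})$. For bounded even $\phi\in L_2$ we have $\mathsf EU(\phi)=|\mu|^2(f_j^*,\phi)$. Its conditional mean given $\hat\mu_1$ is $\hat\mu_1^\top\mathsf E[X\phi(X^{(j)})]$, which has variance at most $C\mathsf E\phi^2(X^{(j)})/n$ by (8). For the conditional variance we use $\mathsf E(\hat\mu_1^\top x)^2\le(\mu^\top x)^2+C|x|^2/n$. Together these give

$$\operatorname{Var}U(\phi)\le\frac Cn\,\mathsf E\Big[\Big(1+(\mu^\top X)^2+\frac{|X|^2}n\Big)\phi^2(X^{(j)})\Big]. \tag{10}$$

The same calculation with $\phi=1$ gives $\operatorname{Var}(\hat\mu_1^\top\hat\mu_2)\le C\varepsilon_1^2$. As $|\mu|^2\ge L^{-4}$, truncation only reduces the error, so $\mathsf E(\hat M-|\mu|^2)^2\le C\varepsilon_1^2$. We shall use the decomposition

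$$\frac{U(\phi)}{\hat M}-(f_j^*,\phi)=\frac{U(\phi)-\mathsf EU(\phi)}{\hat M}+(f_j^*,\phi)\,\frac{|\mu|^2-\hat M}{\hat M}.$$

Convolution with $K_h$ is the orthogonal projection on the functions with spectrum in $[-1/h,1/h]$. Thus $\|K_h*f-f\|\le h^s\|f\|_{H^s}$, and $\|K_h\|^2=1/(\pi h)$. Apply the decomposition and (10) to $\phi=\bar K_h(x,\cdot)$, and integrate over $x$. Since $h\le2$, we get

$$\mathsf E\|\tilde f_j-K_h*f_j^*\|^2\le C\varepsilon_1^2/h.$$

By (9), $\|K_h*f_j^*-f_j\|\le C(h^s+|a_j|)$. The first assertion follows.

For the second, put $g_j=p(f_j-f_{0j})$. The integrated variance of $\hat g_j$ is at most $C/(nh)$. Its mean is the even part of $pK_h*(f_j(\cdot-a_j)-f_{0j})$. Hence

$$\mathsf E\|\hat g_j-g_j\|^2\le C\big((nh)^{-1}+h^{2s}+a_j^2\big). \tag{11}$$

The distance from $f_j$ to the line $\{f_{0j}+z\hat g_j\}$ is at most $\|\hat g_j-g_j\|/p$. So

$$\|\hat f_j-f_j\|^2\le(\tilde f_j-f_j,\phi_j)^2+L^2\|\hat g_j-g_j\|^2.$$

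Now condition on the block $B_4$. The function $\phi_j$ is even, $\|\phi_j\|\le1$ and $K_h*\phi_j=\phi_j$. It follows that $(\tilde f_j,\phi_j)=U(\phi_j)/\hat M$ and $\sup\phi_j^2\le1/(\pi h)$. The density of $X^{(j)}$ is bounded by Assumption B, so $\mathsf E\phi_j^2(X^{(j)})\le C$. Consequently

$$\mathsf E|X|^2\phi_j^2(X^{(j)})\le Cd+h^{-1}\mathsf E(|X|^2-C_0d)_+\le C(d+1/h).$$

By (10), $\operatorname{Var}U(\phi_j)\le C((nh)^{-1}+d/n^2)$. The decomposition and (9) give

$$\mathsf E(\tilde f_j-f_j,\phi_j)^2\le C\big((nh)^{-1}+d/n^2+a_j^2\big).$$

With (11) this proves the second assertion. □

The lower bounds rest on two lemmas. The first bounds the information in a sample by the information in one new observation, given a training sample. It is a finite-sample statement in the spirit of Klaassen (1987), who related efficient estimation to estimability of the influence function. We write TV for the total variation distance.

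**Lemma 1.** *Let $v$ be a random element with finitely many values. Let $q_{0,v},q_{1,v}$ be densities with respect to a probability measure $\Lambda$, square integrable and bounded away from zero. For $t\in[0,1]$ let $X_1,X_2,\dots$ be i.i.d. given $v$ with the density $q_{t,v}=(1-t)q_{0,v}+tq_{1,v}$. Let $\mathbb P_t$ be the unconditional law of $(X_1,\dots,X_n)$, and put*

$$A_N(t)=\mathsf E\int\frac{\langle q_{1,v}-q_{0,v}\rangle^2}{\langle q_{t,v}\rangle}\,d\Lambda,$$

*where $\langle\cdot\rangle$ is the posterior mean over $v$ given $X_1,\dots,X_{N-1}$. Then*

$$\mathrm{TV}^2(\mathbb P_0,\mathbb P_1)\le nA,\qquad A=\sup_t\max_{N\le2n}A_N(t).$$

**Proof.** Fix $t$. Let $\mathcal F_N=\sigma(X_1,\dots,X_N)$ and

$$\zeta_i=\frac{q_{1,v}-q_{0,v}}{q_{t,v}}(X_i),\qquad S_N=\mathsf E\Big(\sum_{i\le N}\zeta_i\,\Big|\,\mathcal F_N\Big),\qquad J_N=\mathsf ES_N^2.$$

Then $S_N$ is the derivative in $t$ of the log-density of $(X_1,\dots,X_N)$. By the Bayes formula, $\mathsf E[\mathsf E(\zeta_N\mid\mathcal F_N)^2]=A_N(t)$.

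Since $\mathsf E(\zeta_N\mid v,\mathcal F_{N-1})=0$, the sequence $S_N$ is a martingale and $\mathsf E\zeta_NS_{N-1}=0$. By exchangeability and the Cauchy–Schwarz inequality,

$$J_N=N\,\mathsf E\zeta_NS_N=N\,\mathsf E\big[\mathsf E(\zeta_N\mid\mathcal F_N)(S_N-S_{N-1})\big]\le N\sqrt{A_N(t)(J_N-J_{N-1})}.$$

Suppose $J_n>0$. As $J_N$ is nondecreasing, for $n<N\le2n$ we get

$$\frac1{J_{N-1}}-\frac1{J_N}\ge\frac{J_N-J_{N-1}}{J_N^2}\ge\frac1{4n^2A}.$$

Summing over these $N$ gives $J_n\le4nA$, which is also true if $J_n=0$. Finally,

$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\tfrac12\int_0^1\mathsf E_t|S_n|\,dt\le\sqrt{nA}.\qquad\square$$

Write $\gamma_d=N(0,I_d)$.

**Lemma 2.** *Let $\lambda$ be a probability measure and let $\|\cdot\|_*$ be the norm of $L_2(\lambda\otimes\gamma_1)$. Let $q_0,q_1$ be densities with respect to $\lambda\otimes\gamma_1$ with $q_i\ge1/B$ and $\|q_i\|_*\le B$. Suppose that for some $k\ge1$*

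$$\int y^r(q_1-q_0)(w,y)\,\gamma_1(dy)=0\quad\text{for $\lambda$-almost all $w$ and }0\le r<k.$$

*Draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$, and then $n$ independent pairs with the density $q_i(w,v^\top x)$ with respect to $\lambda\otimes\gamma_d$. Let $\mathbb P_i$ be the law of these pairs. Then*

$$\mathrm{TV}^2(\mathbb P_0,\mathbb P_1)\le C(B,k)\,n\rho^k\,\|q_1-q_0\|_*^2,\qquad \rho=\min\Big\{1,\frac{n+\sqrt d}d\Big\}.$$

**Proof.** We apply Lemma 1. Fix $t$ and $N\le2n$. Let $v,v'$ be conditionally independent draws from the posterior given $N-1$ observations, and put $R=v^\top v'$.

Expand $(q_1-q_0)(w,y)=\sum_{r\ge k}b_r(w)H_r(y)$ in the orthonormal Hermite polynomials. They satisfy

$$\int H_r(v^\top x)H_{r'}(v'^\top x)\,\gamma_d(dx)=R^r\,\mathbf 1\{r=r'\}.$$

The denominator in $A_N(t)$ is at least $1/B$, and $|R|\le1$. Hence

$$A_N(t)\le B\sum_{r\ge k}\mathsf ER^r\int b_r^2\,d\lambda\le B\,\|q_1-q_0\|_*^2\ \mathsf E|R|^k. \tag{12}$$

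We bound $R$ by the argument behind the level-$k$ inequalities (O'Donnell, 2014, chapter 9). Let $\mathsf E_v$ be the uniform average over the cube, and let $\omega$ be the posterior density with respect to it. Bonami's hypercontractive inequality, in the same chapter, states that for $0\le\tau\le1$

$$\mathsf E_v\mathsf E_{v'}\,\omega(v)\omega(v')\prod_{j=1}^d(1+\tau d\,v_jv_j')\le(\mathsf E_v\omega^{1+\tau})^{2/(1+\tau)}.$$

Since $\mathsf E_v\omega=1$, Jensen's inequality bounds the right side by $(\mathsf E_v\omega^2)^{2\tau/(1+\tau)}$. For $\tau=\tanh\beta$ with $\beta>0$, the product equals $e^{\beta dR}/(\cosh\beta)^d$. Average over the data, using Jensen's inequality again. As $\mathsf E_v\omega^2\ge1$ and $2\tau/(1+\tau)\le\min(1,2\beta)$, we obtain

$$\mathsf Ee^{\beta dR}\le e^{d\beta^2/2}\,(\mathsf E\,\mathsf E_v\omega^2)^{2\beta}.$$

Let $\mathcal L_v$ be the likelihood of the $N-1$ observations. By convexity of $x\mapsto1/x$,

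$$\mathsf E\,\mathsf E_v\omega^2=\mathsf E_v\int\frac{\mathcal L_v^2}{\mathsf E_{v'}\mathcal L_{v'}}\le\mathsf E_v\mathsf E_{v'}\int\frac{\mathcal L_v^2}{\mathcal L_{v'}}\le B^{3(N-1)}.$$

The choice $\beta=1/(n+\sqrt d)$ now gives $\mathsf Ee^{\beta dR}\le e^{1/2}B^{12}$.

All moments $\mathsf ER^r=\mathsf E|\langle v^{\otimes r}\rangle|^2$ are nonnegative. So each term of the exponential series obeys the same bound, and

$$\mathsf ER^{2k}\le e^{1/2}B^{12}(2k)!\,(\beta d)^{-2k}.$$

With $|R|\le1$ this gives $\mathsf E|R|^k\le C(B,k)\rho^k$. Substitute in (12). □

In the lower bounds stated in terms of rates we may assume $n\ge\sqrt d$. Indeed, discarding observations cannot help, and at $n=\lceil\sqrt d\rceil$ all these rates are of order one. For $n\ge\sqrt d$ we have $\varepsilon_1^2\le2$, and Lemma 2 gives

$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le C\|q_1-q_0\|_*/\varepsilon_k. \tag{13}$$

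This remains true if the lemma is applied in a dimension between $d/2$ and $d$.

**Proof of theorem 2.** The upper bounds follow by averaging Theorem 1 over $j$. If $n<4$ or $d>n^2$, we use the zero estimate, whose risk is at most $L^2$.

Example 1 with $G=G'=\gamma_d$ gives two admissible models with the same $P$ and two different fixed densities $f_1$. So both risks are at least $c/d$. This settles $d=1$.

For $d\ge2$ split the coordinates into groups of sizes $d_1=\lfloor d/2\rfloor$ and $d_2=d-d_1$. For $v\in\{\pm d_2^{-1/2}\}^{d_2}$ and symmetric distributions $G,G_0$ on $\mathbb R^{d_1}$, consider

$$a=(0,v),\qquad F=G\otimes\tfrac12\big[N(-v,I)+N(v,I)\big],\qquad F_0=G_0\otimes\gamma_{d_2}.$$

Here $f_j^u=0$ for $j\le d_1$, and the second group has a normal summand. So Assumptions A and B hold for large $L$ whenever $G,G_0$ are uniformly sub-Gaussian and have marginal densities bounded in $H^s$.

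Put $\lambda=pG+(1-p)G_0$ and $\eta=p\,dG/d\lambda\in[0,1]$. The density of $P$ with respect to $\lambda\otimes\gamma_{d_2}$ is $q(w,v^\top x)$, where

$$q(w,y)=1+\tfrac12\eta(w)(e^{2y-2}-1)\ge\tfrac12.$$

Two such models with the same $\lambda$ satisfy the conditions of Lemma 2 with $k=1$. After averaging over $v$, (13) gives

$$\mathrm{TV}\le C\|\eta_1-\eta_0\|_{L_2(\lambda)}/\varepsilon_1. \tag{14}$$

The targets $f_j$, $j\le d_1$, do not depend on $v$.

*The term $d/n^2$.* Let $G_0=\gamma_{d_1}$ and $pG=\frac14N(0,2I)+(p-\frac14)\gamma_{d_1}$. Compare $p=\frac12$ with $p=\frac12+t$, where $t=c\varepsilon_1$. The measure $\lambda$ does not depend on $p$, and $|\eta_1-\eta_0|\le4t/3$. By (14), $\mathrm{TV}\le1/2$ for small $c$. For $j\le d_1$,

$$f_j=\varphi_1+(\varphi_2-\varphi_1)/(4p),$$

where $\varphi_i$ is the $N(0,i)$ density. The two versions of $f_j$ are at distance at least a constant multiple of $t$. The two-point bound gives $\mathcal R_{\rm kn}\ge c\varepsilon_1^2\ge cd/n^2$.

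*The nonparametric terms.* Fix an even $C^\infty$ density $g_0$, supported in $[-3,3]$ and positive on $[1,2]$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ with integral zero. For $\sigma\in\{\pm1\}^m$ put

$$g_\sigma(x)=g_0(x)+c_0m^{-s}\sum_{l=1}^m\sigma_l\,\chi\big(m(|x|-1)-l+1\big).$$

For small $c_0$ these are even densities, bounded in $H^s$, with $g_\sigma\ge g_0/2$. Moreover, $\|g_\sigma-g_{\sigma'}\|^2$ equals $8c_0^2\|\chi\|^2m^{-2s-1}$ times the Hamming distance between $\sigma$ and $\sigma'$.

Let $\Gamma(g)$ be the law of $(\pm V,\dots,\pm V)\in\mathbb R^{d_1}$, where $V$ has the density $g$ and the signs are fair and independent of each other and of $V$. For even $g$ supported in $[-3,3]$, all its marginals equal $g$ and its moment generating function is at most $e^{9|w|^2/2}$. It depends linearly on $g$. Take $p=1/2$ and $G=\Gamma(g_\sigma)$.

We use Assouad's lemma (Tsybakov, 2009, section 2.7) in its averaged form. Suppose the laws of the data for neighboring $\sigma$ are within $1/2$ in total variation. Then, for uniform $\sigma$, every estimate misses at least $m/4$ signs on average. Here this bounds the Bayes MISE of each $f_j$, $j\le d_1$, from below by $cm^{-2s}$. It remains to choose $m$.

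For $\mathcal R_{\rm kn}$ take $G_0=\gamma_{d_1}$ and fix $v$. An observation is obtained from $V$ by a randomization independent of $\sigma$. So the squared Hellinger distance between neighbors is at most $Cc_0^2m^{-2s-1}$ per observation. For small $c_0$ we can take $m=\lceil n^{1/(2s+1)}\rceil$.

For $\mathcal R_{\rm un}$ take $G_0=\Gamma(g_{-\sigma})$. Then $\lambda=\Gamma(g_0)$ for all $\sigma$, and $\eta(w)=g_\sigma(w_1)/(2g_0(w_1))$. By (14), neighbors satisfy $\mathrm{TV}^2\le Cc_0^2m^{-2s-1}/\varepsilon_1^2$. For small $c_0$ we can take $m=\lceil\varepsilon_1^{-2/(2s+1)}\rceil$.

Each risk is thus bounded below by a multiple of every term in its formula, and hence of their sum. □

**Lemma 3.** *Let Assumption A hold and $n>k$. For odd $r$ with $3\le r\le k$, let $E_r$ be the largest error in the coefficients of $\hat Q_3,\dots,\hat Q_r$. Then $\mathsf EE_r^2\le C\varepsilon_r^2$.*

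**Proof.** Let $1\le r\le k$. By independence of the blocks, $\hat M_r$ is unbiased for $M_r=\mathsf E(\mu^\top X)^r$. The mean of its conditional variance given $\hat\mu_1,\dots,\hat\mu_r$ is at most

$$\frac1{n_0}\mathsf E\prod_{l\le r}(\hat\mu_l^\top X)^2\le\frac1{n_0}\mathsf E\Big((\mu^\top X)^2+\frac{C|X|^2}n\Big)^r\le C\varepsilon_r^2.$$

Its conditional mean is $\hat\mu_r^\top b$, where $b=\int x\prod_{l<r}\hat\mu_l^\top x\,P(dx)$. By (8), $\mathsf E|b|^2\le C(1+d/n)^{r-1}$. The conditional mean is symmetric in $\hat\mu_1,\dots,\hat\mu_r$, so the Efron–Stein inequality bounds its variance by $Cr\,\mathsf E|b|^2/n\le C\varepsilon_r^2$. Hence $\operatorname{Var}\hat M_r\le C\varepsilon_r^2$.

The last argument, with $F_0$ in place of $P$, bounds the variance of $\hat N_r$, which is unbiased for $N_r=\mathsf E(\mu^\top Z)^r$.

Now $m_r=M_r/M_1^r$ and $\nu_r=N_r/M_1^r$, with bounded numerators and $M_1\ge L^{-4}$. The function $x^{-r}$ is bounded and Lipschitz on $[L^{-4},\infty)$. So the estimates of $m_r$ and $\nu_r$ have mean squared errors at most $C\varepsilon_r^2$. The coefficients of $Q_r$ are affine in the moments of order at most $r$, and $\varepsilon_r$ increases with $r$. □

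**Proof of theorem 3.** (i) The case $n\le k$ is trivial. Otherwise $\hat Q_3$ has leading coefficient $2$, so

$$2|z_+-\theta|\,|z_--\theta|=|\hat Q_3(\theta)|\le CE_3,\qquad |z_++z_--\theta-\theta'|\le E_3/2. \tag{15}$$

Thus the nearer root is within $C\sqrt{E_3}$ of $\theta$. If $\kappa>0$ and $E_3\le\kappa$, the farther root is at distance at least $\kappa/4$, so the nearer one is within $CE_3/\kappa$. Projection on $[1,L]$ and inversion do not increase the error, which is always at most $1$. Hence

$$\min_\pm|\hat p_\pm-p|\le C\min\{1,\sqrt{E_3},E_3/\kappa\}.$$

Take expectations and apply Lemma 3.

(ii) Use Example 3 with $\theta_i=3-\kappa/2-it$ for $i=0,\dots,\ell$, where $t=c\Delta\le1/(2\ell)$. The gaps between the roots are $2(3-\theta_i)\ge\kappa$. The first two moments of $v^\top X$ do not depend on $i$, so Lemma 2 applies with $k=3$ and a one-point space for $w$. By (7) and (13), for small $c$,

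$$\mathrm{TV}(\mathbb P_i,\mathbb P_0)\le Ct(\kappa+t)/\varepsilon_3\le\frac1{2(\ell+1)}.$$

The $\ell+1$ values $p_i=1/\theta_i$ are at least $t/9$ apart. So any $\ell$ numbers miss one of them by at least $t/18$. For some $i$, the event that $p_i$ is missed has $\mathbb P_0$-probability at least $1/(\ell+1)$. Its $\mathbb P_i$-probability is then at least $1/(2\ell+2)$. Since $\mathbb P_i$ is an average over $v$, the same holds for some fixed $v$. □

**Proof of theorem 4.** (i) Again we may assume $n>k$. The roots $\theta,\theta'$ and the coefficients of the $Q_r$ are bounded, so $D$ is uniformly Lipschitz on bounded subsets of $\mathbb C$. From $D(\theta)=0$ and $D(\theta')\ge1/L$ we get $|\theta-\theta'|\ge c$.

Suppose $E_k\le c_1$ for a small constant $c_1$. By (15), one root of $\hat Q_3$ is within $CE_3$ of $\theta$, and the other is within $CE_3$ of $\theta'$. The value of $\hat D$ is at most $CE_k$ at the first root and at least $1/L-CE_k$ at the second. So the first is selected, and $|\hat p-p|\le CE_3$. Therefore

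$$\mathsf P\{|\hat p-p|>x\varepsilon_3\}\le\mathsf P\{CE_3>x\varepsilon_3\}+\mathsf P\{E_k>c_1\}.$$

Lemma 3 and Markov's inequality give (i).

(ii) For the first claim use Example 3 with $\theta=2$ and $\theta=2+c\min(1,\varepsilon_3)$. For small $c$ both models satisfy Assumption C$_k$. By (7) and (13) with the index $3$, the laws averaged over $v$ are within $1/3$ in total variation. Every test between them therefore errs with probability at least $1/3$ under one of them. Apply this to the test that chooses the value of $p$ nearer to $\check p$.

For the second claim use the two models of Example 4. Their moments along $v$ agree up to order $k-1$, and $|p_1-p_0|=1/(2k+2)$. If $n\le cd^{k/(k+1)}$, Lemma 2 gives

$$\mathrm{TV}^2(\mathbb P_0,\mathbb P_1)\le C\Big(\frac{n^{k+1}}{d^k}+\frac n{d^{k/2}}\Big)\le C(c^{k+1}+c).$$

This is at most $1/9$ for small $c$, and the same testing argument applies. □
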